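\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\Nc}{N_{\mathrm{cell}}}
\newcommand{\nm}{n_{\max}}
\newcommand{\A}{\mathcal{A}}

\title{Tight Bounds for Step-Wise Distributed-Memory Parallelization\\ of Particle Methods in Sparse Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cell lists with a fixed assignment of cells to processors give linear speed-up when the particles fill the domain evenly. We determine how much a dynamic assignment can gain when they do not. We consider the pull-interaction particle methods of Pahlke and Sbalzarini in fixed dimension $d$, with at most $N$ particles, boundedly many per cell, in a cube of $\Nc$ cells. The machine has $P\ge N$ processors, a fully connected conflict-free network, and a free global OR. We study step-wise schemes, which treat the method as a black box and complete each state, with one owner per particle, before starting the next. Their optimal amortized time per step is
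\[
\Theta\Big(1+\min\big\{\Nc/P,\ (N\Lambda^d/P)^{1/(d+1)}\big\}\Big),
\]
where $\Lambda=\log N$ for deterministic schemes and $\Lambda=\log\log N$ for zero-error randomized schemes. The static bound $\Nc/P$ is therefore optimal up to a threshold at which almost all cells may be empty. The obstacle is particle creation. If $P=N$, $\Nc\ge N\log N$, and each particle has $O(u^\gamma)$ descendants after $u$ steps, with $0<\gamma\le d$, then the optimum is $\Theta(\Lambda^{\gamma/(\gamma+1)})$. Without creation, it is constant.
\end{abstract}

\noindent\textbf{Keywords:} particle methods, distributed memory, dynamic load balancing, lower bounds, parallel scalability, polynomial method

\section{Introduction}

The speed of a large simulation depends on how evenly its work is spread over the processors. For particle methods, such as smoothed particle hydrodynamics and discrete element methods, the usual approach divides space into cells \cite{HE} and divides the cells among the processors. In simulations of sprays, free surfaces, or growing tissues, however, the particles occupy a small and changing part of the domain.

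Recently, Pahlke and Sbalzarini \cite{PS} proved a cell-list scheme correct for a whole class of particle methods, building on the formal definition in \cite{BS}. With $\Nc$ cells and $P$ processors, their time bound is $O(1+\Nc/P)$ per step, which gives linear speed-up for evenly distributed particles. Their class allows particles to be created and destroyed. It excludes global operations because of their logarithmic cost, and it confines the particles to a fixed domain so that cells need not be mapped dynamically. Their bound pays for every empty cell. One may therefore hope that a dynamic mapping replaces $\Nc$ by the maximum number $N$ of particles, and so achieves constant time per step on $N$ processors.

Here, we show that this is impossible for schemes of their kind, and we find the best bound that is possible. We call a scheme \emph{step-wise} if it accesses the method only through function calls and completes each state, with one owner per particle, before working on the next. For fixed dimension $d$, bounded cell occupancy, and $P\ge N$ processors with conflict-free communication, the optimal amortized time per step of such schemes is
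\begin{equation}\label{eq:main}
\Theta\Big(1+\min\Big\{\frac{\Nc}{P},\ \Big(\frac{N\Lambda^d}{P}\Big)^{1/(d+1)}\Big\}\Big),
\qquad
\Lambda=\begin{cases}\log N&\text{deterministic,}\\ \log\log N&\text{zero-error randomized.}\end{cases}
\end{equation}
For example, let $d=3$ and $P=N$. No deterministic step-wise scheme improves on the bound of \cite{PS} by more than a constant factor while $\Nc\le N(\log N)^{3/4}$. In every larger domain, the optimal time is $\Theta((\log N)^{3/4})$. We also identify the cause. For $P=N$ and $\Nc\ge N\log N$, the optimum is $\Theta(\Lambda^{\gamma/(\gamma+1)})$ if a particle can have $O(u^\gamma)$ descendants after $u$ steps, $0<\gamma\le d$. It is constant if particles move, interact, and disappear but are never created.

Two lines of earlier work are closest. The first asks when a simulation should be rebalanced \cite{NS,Menon}, and software such as OpenFPM uses heuristics of this type \cite{OpenFPM}. In particular, Menon et al.\ \cite{Menon} derive a square-root rule for linearly growing imbalance, which corresponds to our exponent at $\gamma=1$. These analyses take the rebalancing procedure and its cost as given, so they do not exclude a better local or incremental method. The second line proves lower bounds for single instances of compaction and load balancing \cite{Chaudhuri,Fich,MacKenzie,MR}. These do not give the cost per step of a simulation, where balancing can overlap with computation and the load builds up gradually. We know of no earlier matching bounds for that cost.

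Our lower bound uses the polynomial degree method of Dietzfelbinger, Kuty\l owski, and Reischuk \cite{DKR} and a random adversary in the manner of \cite{MacKenzie,MR}. We apply them to a particle method in which any small set of seeds may grow. A fast scheme for these instances turns out to extend algebraically to the forbidden instance in which almost all seeds grow, and there it does more work than the machine can do. Our upper bounds combine sorting networks \cite{AKS} with deep ghost layers \cite{DH}. For methods without creation, we extend Verlet lists \cite{Verlet} and their two-level variant \cite{Pall} to a hierarchy of lists.

\section{Background}

\subsection{Terminology and Notation}

Logarithms have base 2, and $|x|$ is the number of ones in a bit vector $x$. The dimension $d\ge1$ and the quantities $\nm\ge1$, $\gamma$, and $C_0$ below are constants, on which asymptotic notation may depend. Throughout, $N$ is sufficiently large, $P\ge N$, and $\Lambda$ is as in \eqref{eq:main}.

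Space is divided into cubic \emph{cells} whose side is the cutoff radius $r_c$. The \emph{domain} is a cube of $\Nc$ cells, or all of $\mathbb R^d$, in which case $\Nc=\infty$. A particle, a cell index, and a value of the global variable each occupy $O(1)$ words.

\subsection{Particle Methods}

A state $[g^t,\mathbf p^t]$ consists of a global variable and a tuple of particles. Step $t$, for $0\le t<T$, produces state $t+1$. Each particle first interacts with its neighbors through the function $i$. The evolve function $e$ then replaces it by a possibly empty tuple of particles, its \emph{offspring}. Finally, $g^{t+1}=\mathring e(g^t)$. A stopping condition on $g$ determines $T$.

\begin{defi}
An instance is \textbf{admissible} if it meets the following conditions from \cite{PS}.
\begin{enumerate}
\item The neighbors of a particle are the particles within distance $r_c$ that satisfy a predicate $\omega$.
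\item An interaction changes only its first particle. Interactions are order-independent, and neither the neighborhoods nor the effect of a partner depend on earlier interactions.
\item The function $e$ does not change the global variable.
\item Particles stay in the domain and move at most $r_c$ per step. We apply the latter condition to all offspring, measured from the position of the parent.
\item Every state has at most $N$ particles, and at most $\nm$ in each cell.
\end{enumerate}
\end{defi}

As shown in \cite{PS}, such a method follows a \emph{local rule}: the offspring of a particle are determined by $g^t$, the particle, and the particles within distance $r_c$. Computing them takes $O(1)$ function calls. Our upper bounds use only the local rule and conditions 4 and 5.

\begin{defi}
An instance has \textbf{growth exponent} $\gamma\in(0,d]$ if every particle of every state has at most $C_0u^\gamma$ descendants in the state $u\ge1$ steps later. Here $C_0\ge2$ is a constant. An instance is \textbf{non-creating} if every particle has at most one offspring.
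\end{defi}

By conditions 4 and 5, every admissible instance has growth exponent $d$ with $C_0=3^d\nm$.

\subsection{Machine and Parallelization Schemes}

The machine has $P$ processors with private memories. It works in synchronous \emph{rounds} of three parts.
\begin{enumerate}
\item Each processor performs one local operation. This is a word operation, a coin toss, a call of a function of the method, or the \emph{commit} of one particle. A commit declares the particle to be part of the next state.
\item Each processor may read or write $O(1)$ words in the memory of one other processor of its choice. No processor may be the target of two accesses. Reads precede writes and are not noticed by their target.
\item Each processor contributes one bit, and all learn the OR of these bits, called the \emph{flag}.
\end{enumerate}
This is a one-port version of the fully connected network without overlapping communication in \cite{PS}. The flag adds barriers at unit cost. Our deterministic upper bounds do not use it.

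\begin{defi}
A \textbf{step-wise scheme} is a program that learns about the method only through calls. It may use tables that depend on $N$, $P$, $\Nc$, and the constants. Initially, every processor holds $g^0$, and processor $j$ holds the $j$-th particle of $\mathbf p^0$. On each instance of the class for which the scheme is designed, the run consists of phases $0,\dots,T-1$ with these properties.
\begin{enumerate}
\item Each phase has at least one round, and all processors end it in the same round.
\item In phase $t$, every particle of $\mathbf p^{t+1}$ is committed exactly once, and nothing else is committed.
\item In phase $t$, only the values $g^0,\dots,g^t$ of the global variable are passed to $i$, $\omega$, and $e$.
\end{enumerate}
A scheme with \textbf{lookahead} $s$ may also pass $g^{t+1},\dots,g^{t+s}$. A randomized scheme must obey all rules for every outcome of its coins, and its time is the expected number of rounds.
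\end{defi}

The scheme of \cite{PS} has this form, with a commit corresponding to the placement of a particle in a center storage compartment. The definition allows any mapping of particles to processors, redundant computation, and phases of unequal length.

\begin{defi}
The \textbf{optimal time per step} for a class of instances is $\Theta(\tau)$ if some step-wise scheme always takes $O(\tau T+\log N)$ rounds and, for each $T\ge\log^2N$, every step-wise scheme takes $\Omega(\tau T)$ rounds on some instance with $T$ steps.
\end{defi}

\section{Distributed Particle Methods with Dynamic Cell Mapping}

We first split a run into independent pieces. Fix a state $t_0$ and an integer $k\ge1$, and call the next $k$ steps an \emph{epoch}. Partition the cells into cubic \emph{blocks} of side $2k$. For a block $B$ and $0\le u\le k$, let $B_u$ be $B$ enlarged by $2(k-u)$ cells on every side.

The \emph{job} of $B$ starts with copies of the particles in $B_0$, labeled with $B$. To advance from $u$ to $u+1$, it computes the offspring of its particles outside the outermost cell layer of $B_u$. It keeps the offspring that lie in $B_{u+1}$ and commits those that lie in $B$. An epoch can be ended after any step by keeping only the copies that lie in their own block.

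In all schemes, each processor evolves the global variable itself. The deterministic schemes follow timetables that depend only on the parameters, so all processors end each phase together.

\subsection{Lemmata}

The first lemma collects standard routines. Proofs of the lemmata are given in Appendix~\ref{app}.

\begin{lemma}\label{lem:prim}
A machine with $O(P)$ processors can be emulated with constant slowdown. If $q$ consecutive processors hold at most $h$ records each, the following can be done on fixed timetables.
\begin{enumerate}
\item[(a)] Sorting takes $O(h\log(2hq))$ rounds. Prefix sums, also segmented ones, take $O(h+\log q)$ rounds.
\item[(b)] Suppose the records are numbered consecutively and know their destinations. If every processor holds an interval of at most $h$ numbers before and after the move, delivery takes $O(h)$ rounds.
\item[(c)] If $h=1$ and at most $h'$ records share a destination, delivery takes $O(h'+\log q)$ rounds.
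\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:jobs}
After $u$ steps, the job of $B$ holds exactly the particles of $\mathbf p^{t_0+u}$ in $B_u$. These number at most $\nm(6k)^d$ and descend from its initial particles. Each particle belongs to at most $3^d$ jobs and is committed by exactly one. During the epoch, any set of jobs can be treated as one instance in $\mathbb R^d$ that has a local rule, the same $\nm$, and the same speed and growth bounds.
\end{lemma}

\begin{lemma}\label{lem:coarse}
Let $h,q,\kappa$ be positive integers with $\log(2hq)\le\kappa$ and $\kappa^d\le h$. Suppose that every state has at most $hq$ particles, and that $q$ processors initially hold at most $h$ each. Then these processors can execute $T$ steps in $O(h(T+\kappa))$ rounds, holding $O(h)$ particles each. The timetable depends only on $h$ and $\kappa$.
\end{lemma}

\subsection{Proof of correctness and running time}

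\begin{theorem}\label{thm:upper}
There are step-wise schemes that execute $T$ steps of an admissible instance in $O(\tau T+\log N)$ rounds, where
\begin{enumerate}
\item[(a)] $\tau=1+\Nc/P$, deterministically, if the domain is finite;
\item[(b)] $\tau=1+(N\Lambda^d/P)^{1/(d+1)}$ in every domain;
\item[(c)] $\tau=\Lambda^{\gamma/(\gamma+1)}$ in every domain, if the instance has growth exponent $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} This is the bound of \cite{PS}, which we verify on our machine. Suppose that a grid of processors holds adjacent cubes of $\ell^d$ cells each. For each offset in $\{-2,\dots,2\}^d$ in turn, every processor reads the cube held at that offset. These accesses have distinct targets. Each processor can then compute and commit the new contents of its own cube. This \emph{grid step} takes $O(\ell^d)$ rounds. A grid of $\lfloor P^{1/d}\rfloor^d$ processors covers the domain with $\ell^d=O(1+\Nc/P)$, and Lemma~\ref{lem:prim}(c) loads it.

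\medskip
\emph{Epochs.} For (b) and (c), we use at most $O(N\log^dN)$ processors. Each epoch starts with one particle per processor. We create the at most $3^dN$ job copies and sort them by block, one per emulated processor, in $O(\log N)$ rounds. Jobs that start empty remain empty and are ignored.

At the end of an epoch, suppose that each processor holds $O(h)$ particles. Prefix sums count and number the particles, and Lemma~\ref{lem:prim}(b) restores one particle per processor. This \emph{compaction} takes $O(h+\log N)$ rounds. Correctness follows from Lemma~\ref{lem:jobs}, so it remains to choose $k$ and to run the jobs.

\medskip
\emph{Part (b), deterministic.} Let
\[
a=\Big\lfloor\min\{P/N,\log^dN\}^{1/d}\Big\rfloor,\qquad
b=\Big\lceil(\log N/a)^{1/(d+1)}\Big\rceil,\qquad k=ab .
\]
Number the nonempty jobs by prefix sums and give each a grid of $a^d$ processors. This needs at most $3^dP$ processors. Each holds a cube of side $6b$ of the region $B_0$, and is loaded by Lemma~\ref{lem:prim}(c). The jobs advance by grid steps, so an epoch takes $O(kb^d+\log N)$ rounds. Since $\log N\le ab^{d+1}=kb^d$, the time per step is
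\[
O(b^d)=O\big((\log N/a)^{d/(d+1)}\big)=O\big(1+(N\log^dN/P)^{1/(d+1)}\big).
\]

\medskip
\emph{Part (c), deterministic.} Let
\[
k=\big\lceil(\log N)^{1/(\gamma+1)}\big\rceil,\quad h=\lceil C_0k^\gamma\rceil,\quad w=\nm(6k)^d,\quad \kappa=\lceil\log(2hw)\rceil .
\]
After sorting, a job with $q\le w$ initial particles occupies $q$ consecutive processors. It has at most $hq$ particles throughout the epoch. Since $\kappa=O(\log k)$, we have $\kappa^d\le h$ and $\kappa\le k$ for large $N$. Each job runs Lemma~\ref{lem:coarse} on its own processors, and all jobs share one timetable. An epoch takes $O(hk+\log N)$ rounds, or $O((\log N)^{\gamma/(\gamma+1)})$ per step.

In both schemes, a shorter last epoch adds at most $O(\log N)$ rounds to the bound. Both use the bound $N$ only at the start of an epoch, and the preceding compaction can check it before moving any particle.

\medskip
\emph{Parts (b) and (c), randomized.} We may assume $P\le N\log^dN$ in (b) and $P=N$ in (c). Let
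\[
K=\lceil\log N\rceil,\quad w=\nm(6K)^d,\quad N'=6\cdot3^dwK,\quad P'=\lceil N'P/N\rceil .
\]
Let $G$ be the least power of two that is at least $N/(wK)$. We form $G$ groups of $P'$ processors, which is $O(P)$ processors in total.

An \emph{attempt} starts an epoch of length $K$ and assigns each of its jobs to an independent, uniformly random group. The first copy in each job draws the group, and a segmented prefix sum informs the others. A second sort counts the copies of each group. If no count exceeds $N'$, the copies are delivered, one per processor. All this takes $O(\log N)$ rounds. Each group then runs the deterministic scheme with parameters $N',P'$ on its set of jobs.

If a group has more than $N'$ particles, either initially or at one of its compactions, it raises the flag. All groups then end the epoch at the current state. The machine compacts this state and starts a new attempt with fresh coins. Compaction takes $O(\log N)$ rounds, since each processor holds $O(\log N')$ particles. No step is repeated, and the scheme is correct for every outcome of the coins.

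Fix a group and a state of the epoch. The job sizes do not depend on the coins of this attempt. The population $X$ of the group is therefore a sum of independent variables in $[0,w]$, with mean at most $3^dN/G\le N'/6$. The Chernoff bound gives
\[
\Pr[X\ge N']\le2^{-N'/w}\le N^{-18}.
\]
By a union bound, an attempt raises no flag with probability at least $1/2$, whatever happened earlier. The expected number of attempts is thus at most $2\lceil T/K\rceil$. If $\tau'$ is the deterministic time per step for $N',P'$, the expected total time is $O(\tau'T+T+\log N)$. The claims follow from $N'/P'\le N/P$ and $\log N'=O(\log\log N)$.
\end{proof}

When no particles are created, they need not change processors at all.

\begin{theorem}\label{thm:noncreating}
In every domain, a deterministic step-wise scheme executes $T$ steps of an admissible non-creating instance on $N$ processors in $O(T+\log N)$ rounds.
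\end{theorem}

\begin{proof}
Each particle stays on its initial processor. Let $J=\lceil\log\log N\rceil$. For $0\le l\le J$, partition space into nested \emph{boxes} of side $2^l$ cells. For a box $B$ of level $l$, let $B^+$ be $B$ enlarged by $2^l$ cells on every side. Whenever $2^l$ divides $t$, we build a doubly linked list $L(B,t)$ of the processors whose particle lies in $B^+$ in state $t$. This list has at most $\nm(3\cdot2^l)^d$ members.

As in the checkerboard of \cite{PS}, color the boxes by their indices modulo 3. The regions $B^+$ of one level and color are disjoint. We process the colors in turn, so only accesses within a list can conflict.

At level $J$, we sort the pairs of box and processor by box and return the links to the processors. This takes $O(\log N)$ rounds. The lower levels that are due are then built in decreasing order.

Let $B$ have level $l$ and parent $\hat B$. The latest list $L(\hat B,t')$ has $t-t'\in\{0,2^l\}$. A particle that is now in $B^+$ was within $2^{l+1}$ cells of $B$ in state $t'$, and hence in $\hat B^+$. So $L(B,t)$ is obtained by deleting members from $L(\hat B,t')$, and each member knows whether it remains. Processors whose particle was destroyed still serve in the old lists.

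By pointer doubling, each member finds the next and the previous remaining member in $O(l+1)$ rounds. In the $j$-th doubling step, it reads from the member exactly $2^j$ places ahead, and then from the one $2^j$ places behind. These accesses have distinct targets. We repeat this for the $2^d$ children of $\hat B$.

At level 0, the list of a cell has bounded length and contains all neighbors of the particles in that cell. The members read each other's particles in $O(1)$ rounds. Once all colors are done, every processor applies the local rule and commits the result. The total time is
\[
\lceil T/2^J\rceil\,O(\log N)+\sum_{l<J}\lceil T/2^l\rceil\,O(l+1)=O(T+\log N).\qedhere
\]
\end{proof}

\section{Bounds on Time Complexity and Parallel Scalability}

We now construct instances on which Theorem~\ref{thm:upper} cannot be improved. Fix $\gamma\in(0,d]$, an integer $0\le s\le\log N$, and a power of two $m=2^M$ with
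\begin{equation}\label{eq:m}
2\le m\le\log^\gamma N,\qquad \Nc\ge4^dmN .
\end{equation}
Choose $S=\lfloor N/2\rfloor$ disjoint cubes of side $2^{\lceil M/d\rceil}$ cells. Place one \emph{seed} particle at the center of the lowest corner cell of each cube, and number the seeds. The global variable is $g^t=t$. The predicate $\omega$ is always false, and $i$ is the identity. Each particle records the step number, so every particle changes in every step.

Let $k=\sum_{l=0}^{M-1}\lceil2^{l/\gamma}\rceil$. The run is divided into \emph{cycles} of $L=s+2k+1$ steps. Cycle $c$ is controlled by a vector $x^c\in\{0,1\}^S$ that is part of the evolve function. It has four parts.
\begin{enumerate}
\item For $s$ steps, all particles rest.
\item The next $k$ steps form stages $l=M-1,\dots,0$, where stage $l$ has $\lceil2^{l/\gamma}\rceil$ steps. At the beginning of the first of these steps, seed $j$ becomes \emph{active} if $x^c_j=1$. In the first step of each stage, every active particle splits into two active particles. One stays in place and keeps the seed number, if there is one. The other moves one cell along axis $1+(l\bmod d)$ in each of the first $2^{\lfloor l/d\rfloor}$ steps of the stage.
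\item For $k$ steps, all particles rest.
\item In the last step, all particles except the seeds are destroyed, and the seeds become inactive.
\end{enumerate}
The result of a call depends on at most one bit of the vectors $x^c$. It depends on $x^c$ only if $e$ is called for the first step of part 2 of cycle $c$. A scheme with lookahead $s$ cannot make such a call before cycle $c$ begins. We write
\[
\A=\{x\in\{0,1\}^S:\ |x|\le N/(2m)\}.
\]

\subsection{Lemmata}

\begin{lemma}\label{lem:hard}
If all $x^c$ lie in $\A$, the instance is admissible, has at most one particle per cell, and has growth exponent $\gamma$. Moreover, $k=\Theta(m^{1/\gamma})$. The states produced in cycle $c$ contain $LS+A|x^c|$ particles in total, where $A\ge km/2$ does not depend on $x^c$.
\end{lemma}

\begin{lemma}\label{lem:ball}
A real polynomial of degree at most $D$ that vanishes at all points of $\{0,1\}^n$ with at most $D$ ones vanishes on all of $\{0,1\}^n$.
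\end{lemma}

We also use a theorem of Nisan and Smolensky, published in \cite{BdW}: a function $\{0,1\}^n\to\{0,1\}$ given by a real polynomial of degree $D$ has a decision tree of depth at most $2D^4$. In particular, if the function is not identically zero, it can be forced to 1 by fixing at most $2D^4$ variables.

\subsection{Proof of the lower bound}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:m}, $s\le\log N$, and $T\ge\log^2N$. Consider a step-wise scheme with lookahead $s$ for the admissible instances with growth exponent $\gamma$. On some such instance with $T$ steps, it takes
\[
\Omega\Big(T\cdot\frac{\min\{\Lambda,\ m^{1+1/\gamma}N/P\}}{s+m^{1/\gamma}}\Big)
\]
rounds.
\end{theorem}

\begin{proof}
Let
\[
r=\Big\lfloor\min\Big\{\frac{\Lambda}{40},\ \frac{kmN}{16P}\Big\}\Big\rfloor,\qquad D=4^r\le N^{1/20}.
\]
Fix all coin tosses, a cycle $c$, and the vectors of the earlier cycles. This determines the configuration of the machine when cycle $c$ begins. Until the cycle ends, the run depends only on $x=x^c$. We show that $x\in\A$ can be chosen so that the cycle lasts more than $r$ rounds. This is trivial for $r=0$, so let $r\ge1$.

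\medskip
\emph{Subcubes.} We follow the first $r$ rounds of the cycle and maintain a subcube $C\subseteq\{0,1\}^S$, initially the whole cube. An \emph{inspection} fixes at most $2D^4$ free bits to their values in $x$. We abort if more than $\sqrt N$ inspections are needed. Thus at most $2N^{0.7}$ bits are ever fixed.

For large $N$, we have $2N^{0.7}+2D\le N/(2m)$. Hence $C\cap\A$ contains every point of $C$ with at most $2D$ ones among the free bits. Lemma~\ref{lem:ball} gives:
\begin{equation}\label{eq:ext}
\text{a polynomial identity of degree at most $2D$ that holds on $C\cap\A$ holds on $C$.}
\end{equation}
In particular, a polynomial $b$ of degree at most $D$ that is $\{0,1\}$-valued on $C\cap\A$ is $\{0,1\}$-valued on $C$, by the identity $b^2=b$.

\medskip
\emph{The invariant.} The \emph{history} of a processor consists of its state at the start of the cycle and everything it has observed since. It determines the memory and the next action of the processor. We maintain two properties after $\rho$ rounds.
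\begin{enumerate}
\item[(I1)] The flags of these rounds, and the rounds in which phases ended, are the same for all $x\in C\cap\A$.
\item[(I2)] For every processor and every history, the indicator that the processor has this history agrees on $C\cap\A$ with a polynomial of degree less than $4^\rho$.
\end{enumerate}
Both hold for $\rho=0$, and both survive the restriction to a smaller subcube. Suppose that they hold for some $\rho<r$ and that the cycle has not ended.

The local operation of round $\rho+1$ is determined by the history, and its result depends on at most one bit of $x$. Afterwards, the history indicators have degree at most $4^\rho$.

After the accesses, the history of a processor $v$ is determined by three items: its own history, the history of the processor it reads from, and the name and history of the processor that writes to it. On $C\cap\A$, there is at most one such writer. The indicator that there is none is therefore one minus the sum of the indicators of all histories in which another processor writes to $v$. Each new history indicator is thus a sum of products of at most three polynomials of degree at most $4^\rho$. Its degree is less than $4^{\rho+1}\le D$.

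The bit $b_v$ that processor $v$ contributes to the flag is a sum of history indicators. By \eqref{eq:ext}, its polynomial is a Boolean function of degree at most $D$ on $C$. We repeat the following while no $b_v$ is identically 1 on $C$ and some $b_v$ is not identically 0. Take the first such $v$, choose a setting of at most $2D^4$ free bits that forces $b_v=1$, and inspect these bits. The inspection \emph{succeeds} if they agree with the setting. A success ends the loop.

When the loop ends, the flag is constant on $C\cap\A$, so adding it to the histories does not raise any degree. Whether a phase ends in this round is determined by the history of the first processor. A second loop of the same kind makes this bit constant. This restores (I1) and (I2).

\medskip
\emph{The cycle cannot end within $r$ rounds.} Suppose that the procedure has not aborted and that the cycle ends in round $\rho\le r$. By (I1), it does so for every $x\in C\cap\A$. Let $z_{v,j}$ be the polynomial indicating that processor $v$ commits a particle in round $j$. By (I2) and \eqref{eq:ext}, it has degree at most $D$ and is $\{0,1\}$-valued on $C$. Every particle is committed exactly once, so Lemma~\ref{lem:hard} gives
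\[
\sum_{v=1}^{P}\sum_{j=1}^{\rho}z_{v,j}(x)=LS+A|x|
\]
on $C\cap\A$. By \eqref{eq:ext}, this identity holds on all of $C$.

Now set every free bit to 1. This point lies outside $\A$, but we evaluate only the polynomials there and do not run the scheme. The left side is at most $Pr\le kmN/16$. There are at least $N/4$ free bits, so the right side is at least $kmN/8$. This is a contradiction.

\medskip
\emph{Deterministic schemes.} We choose the inspected bits so that every inspection succeeds. There are then at most $2r$ inspections, and the procedure does not abort. Setting the remaining bits to 0 gives a vector in $\A$ for which the cycle lasts more than $r$ rounds. We choose the vectors of all cycles in this way, one after the other.

\medskip
\emph{Randomized schemes.} Here $\Lambda=\log\log N$, so $D^4\le(\log N)^{1/5}$. Let the bits of $x$ be independent and equal to 1 with probability $\theta=1/(4m)$. Given the past, each inspection succeeds with probability at least
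\[
\theta^{2D^4}=2^{-O((\log N)^{1/5}\log\log N)}=N^{-o(1)}.
\]
There are at most $2r$ loops, so the expected number of inspections is $N^{o(1)}$. By Markov's inequality, the procedure aborts with probability $o(1)$. Also, $\mathbb E|x|\le N/(8m)$, so $x\notin\A$ with probability at most $1/4$. Conditioned on $x\in\A$, the cycle therefore lasts more than $r$ rounds with probability at least $1/2$.

Draw all $x^c$ independently from this conditional distribution. For every outcome of the coins, each complete cycle then takes at least $(r+1)/2$ rounds on average. Hence some fixed instance has expected time at least $\lfloor T/L\rfloor(r+1)/2$.

In both cases, $L=\Theta(s+m^{1/\gamma})=O(\log N)$, so $L\le T$. Since $r+1=\Omega(\min\{\Lambda,m^{1+1/\gamma}N/P\})$, the theorem follows.
\end{proof}

The proof remains valid if messages have unbounded length and many processors may read from the same one. It needs only that writes are exclusive.

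\subsection{Optimal time per step}

\begin{theorem}\label{thm:main}
Let $P\ge N$, and let $\Lambda=\log N$ for deterministic and $\Lambda=\log\log N$ for zero-error randomized step-wise schemes.
\begin{enumerate}
\item[(a)] For all admissible instances in a given domain, the optimal time per step is
\[
\Theta\Big(1+\min\big\{\Nc/P,\ (N\Lambda^d/P)^{1/(d+1)}\big\}\Big).
\]
\item[(b)] Let $P=N$ and $\Nc\ge N\log N$. For admissible instances with growth exponent $\gamma\in(0,d]$, the optimal time per step is $\Theta(\Lambda^{\gamma/(\gamma+1)})$. Schemes with lookahead $s\le\log N$ still need time $\Omega(\Lambda/(s+\Lambda^{1/(\gamma+1)}))$ per step.
\item[(c)] For admissible non-creating instances, the optimal time per step is $\Theta(1)$ in every domain.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:noncreating}. Each phase takes at least one round, which completes (c).

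For (a), let $\mu$ denote the minimum. If $\mu<2\cdot4^d$, one round per phase again suffices as a lower bound. Otherwise, let $m$ be the largest power of two not exceeding $4^{-d}\mu P/N$. Then $m\ge2$ and $4^dmN\le\mu P\le\Nc$. From $\mu^{d+1}\le N\Lambda^d/P$ we obtain $m\le(\Lambda/\mu)^d\le\log^dN$, so \eqref{eq:m} holds with $\gamma=d$. Theorem~\ref{thm:lower} with $s=0$ gives time per step
\[
\Omega\big(\min\{\Lambda/m^{1/d},\ mN/P\}\big)=\Omega(\mu).
\]

For (b), let $m$ be the largest power of two not exceeding $\Lambda^{\gamma/(\gamma+1)}$. Then \eqref{eq:m} holds for large $N$, and $m^{1+1/\gamma}=\Theta(\Lambda)$. Theorem~\ref{thm:lower} gives the bound with lookahead, and $s=0$ gives the first claim.
\end{proof}

Consider the full admissible class in an unbounded domain. By Theorem~\ref{thm:main}(a), a step-wise scheme can achieve constant time per step if and only if $P=\Omega(N\Lambda^d)$. With $P=N$, part (b) shows that constant time per step requires a lookahead of $\Omega(\Lambda)$ steps.

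\section{Conclusions and Discussion}

We determined the optimal time per step of step-wise schemes for the particle methods of \cite{PS} on $P\ge N$ processors. The static cell-list bound is optimal up to an explicit domain size. Beyond that size, periodic rebalancing is optimal, and no incremental or diffusive step-wise method gains more than a constant factor in the worst case. Although the class has no global operations, a deterministic scheme on $N$ processors in a large domain incurs a logarithmic cost at regular intervals. Randomization lowers this cost to $\log\log N$ but does not remove it. Motion, interaction, and destruction alone cause no asymptotic slowdown.

These results have limitations. The lower bound concerns generic schemes that see the method only through calls. It does not apply to a program that knows in advance where particles will be created. It also uses exclusive writes and a unique owner for each particle in each state, both of which the scheme of \cite{PS} satisfies. Schemes that let some regions run far ahead of others are covered only by the lookahead bound, which we have not shown to be tight. Finally, our upper bounds are asymptotic and inherit the large constants of the sorting network in \cite{AKS}.

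Future work could determine the optimum for $P<N$ and for unrestricted lookahead, and could treat networks that resolve conflicting writes in hardware. For the design of general particle frameworks, our bounds single out the rate of particle creation as a property that a method could usefully declare, since it governs how often rebalancing is needed in the worst case.

\appendix
\section{Proofs of Lemmata}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:prim}]
To emulate $cP$ processors, give each real processor $c$ slots. For each of the $c^2$ pairs of slots in turn, perform the accesses from the first slot to the second, with all reads before all writes. Each real processor then starts and receives at most one access at a time.

(a) Pad each processor to $h$ records and sort locally. Then run a sorting network of depth $O(\log q)$ \cite{AKS}, replacing each comparator by a merge and split of two sorted lists \cite{BaS}. The comparators of one layer are disjoint. For prefix sums, combine the records locally and then let processor $v$ read from processor $v-2^j$ for $j=0,1,\dots$. Segment boundaries are carried along with the partial sums.

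(b) Send record $\rho$ in round $\rho\bmod h$, to position $\rho\bmod h$ of a buffer. The numbers in an interval of length at most $h$ are distinct modulo $h$. So no processor sends or receives twice in one round.

(c) Sort by destination, and number the records with equal destination by a segmented prefix sum. Send the records with number $\rho$ in round $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jobs}]
We use induction on $u$. Points within distance $r_c$ have cell indices that differ by at most one in each coordinate. So every particle of $B_u$ outside its outermost layer has all its neighbors in $B_u$, and the job computes its offspring correctly. The parent of every particle in $B_{u+1}$ is such a particle. This proves the first statement and the statement on descent.

The region $B_0$ is the union of $B$ and its adjacent blocks. It has $(6k)^d$ cells, and each cell lies in $3^d$ such regions. Since the blocks partition space and $B\subseteq B_u$, each particle is committed by exactly one job.

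For the last statement, translate the job of the block with index $z\in\mathbb Z^d$ by $6kz$ cells. Distinct jobs are then separated by at least $2k$ empty cells. Add $u$ to the global variable. The block label of a particle tells how to undo the translation, whether to apply the original rule, and which offspring to keep. This is a local rule. It only discards particles, so the density, speed, and growth bounds persist. A commit in this instance is passed on exactly when the particle lies in its own block.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Use epochs of length $\kappa$. At the start of an epoch, each processor creates the $O(h)$ job copies of its particles. These are sorted by block in $O(h\kappa)$ rounds. At every step, each job has at most $w=\nm(6\kappa)^d=O(h)$ particles, and all jobs together have at most $3^dhq$.

Before each step, number the copies consecutively from 0, in the order of their jobs. Move a job whose first copy has number $\rho$ entirely to processor $\lfloor\rho/(3^dh)\rfloor$, counting processors from 0. Each processor receives an interval of at most $3^dh+w$ numbers. By Lemma~\ref{lem:prim}(a) and (b), this takes $O(h+\log q)=O(h)$ rounds.

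Each processor then advances its jobs one after the other. It uses one auxiliary cell list with $(6\kappa)^d$ cells, which it fills and clears by running through the particles of the current job. This takes $O(h)$ rounds in total. A particle has at most $3^d\nm$ offspring, so each processor still holds $O(h)$ copies, in job order. The next move restores the bound $3^dh+w$, so the constants do not accumulate. Padding every operation to its time bound gives the common timetable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The chosen cubes have side at most $2m^{1/d}$, and the domain has side at least $4(mN)^{1/d}$. So $S$ of them fit. Since $\gamma\le d$, stage $l$ is long enough for its $2^{\lfloor l/d\rfloor}$ moves. The estimate for $k$ is a geometric sum.

At the start of stage $l$, all offsets from the seed along the axis of that stage are multiples of $2^{\lfloor l/d\rfloor+1}$ cells. The new particles travel half that distance, so no two particles share a cell. Every offset stays below $2^{\lceil M/d\rceil}$, so the particles remain in their cube. A state has at most $S+(m-1)|x^c|\le N$ particles. The other admissibility conditions are immediate.

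Consider the descendants of one particle over $u$ consecutive steps. At most one survives the last step of a cycle. Let $\nu$ be the number of splitting steps in the interval that follow all cycle ends in it. There are at most $2^\nu$ descendants. If $\nu\ge2$, the interval contains $\nu-1$ complete stages with distinct positive indices. One of them has index at least $\nu-1$, so $u\ge2^{(\nu-1)/\gamma}$. In all cases, $2^\nu\le2u^\gamma$.

Each seed appears in all $L$ states produced by the cycle. Every active seed contributes the same number $A$ of further particles. Part 3 alone gives $A\ge k(m-1)\ge km/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Reduce the polynomial to multilinear form. If it is nonzero, take a monomial of least degree with a nonzero coefficient. Set its variables to 1 and all others to 0. This point has at most $D$ ones, and the value there is that coefficient, a contradiction.
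\end{proof}

\end{document}
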